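\documentclass[a4paper, 12pt]{article}

\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm, amsmath, amssymb, fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\nm}{{\sf N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Efficient posterior inference on the volatility under a wrong model for the jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Bayesian analysis of a discretely observed jump diffusion needs a model for the jumps, and that model will usually be wrong. Concern about the resulting bias has motivated posteriors for the volatility that leave the jumps out and are corrected afterwards. Here we ask how wrong the jump model can be before the ordinary posterior needs a correction. We show that every compound Poisson model with a fixed or gamma-distributed rate, and with a little prior mass on small jumps of both signs, gives efficient inference as soon as the true jump sizes satisfy $\sum_j |x_j|\log_+(1/|x_j|)<\infty$. Under a mild condition on the jump times, we determine exactly the paths at which all such models are efficient. The extreme case is the model whose jumps are $\pm\tau$, with $\tau$ unknown. With an inverse gamma prior on $\tau^2$, it is efficient if and only if the true path has finitely many jumps. Its bias is governed by Diophantine approximation and, after scaling, converges in distribution to a functional of a random lattice.
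\end{abstract}

\section{Introduction}
\label{S:intro}

Asset prices move mostly in small steps and occasionally in large ones, and it has been common since \citet{merton1976} to describe the two kinds of movement by separate terms. We consider the process
\begin{equation}
\label{eq:model}
X_t = \beta t + \theta^{1/2} W_t + J_t, \quad t \in [0,1],
\end{equation}
where $W$ is a standard Brownian motion and $J$ is a pure jump process of finite variation, independent of $W$. The process is recorded at $n$ equally spaced times, and the goal is a posterior distribution for the volatility $\theta$.

To write down a likelihood, one has to choose a model for $J$. Little is known about the jumps in advance, and a single path says little about their law, so the choice is largely a guess. \citet{martin2016} argue that marginal inference on $\theta$ is at the mercy of this guess, and mention the Poisson model of \citet{rifo2009} as one that cannot suit every application. They propose to drop $J$ from the model and to repair the posterior by tempering and shifting it, using a thresholding estimate of the jumps. When $J$ has finite activity, their modified posterior attains the no-jumps Cram\'er--Rao bound. \citet{wang2019}, with the same motivation, extend the method to infinite activity and to microstructure noise. Neither paper analyzes the procedure being avoided. What does happen to the ordinary posterior for $\theta$ when the jump model is wrong?

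The efficiency results we know of do not answer this question. Some assume that the law of the jumps is known or correctly specified \citep{sahalia2004, sahalia2007}. Others concern procedures designed to be insensitive to jumps, by truncation \citep{mancini2009}, by suitable estimating functions \citep{sahalia2007, jacod.todorov2014}, or by a robustified quasi-likelihood \citep{eguchi2025}. The misspecified Bernstein--von Mises theorem of \citet{kleijn2012} needs the posterior to concentrate at a point where the model is locally asymptotically normal. Here the posterior for the jump parameters need not concentrate, and it can run to the boundary of the parameter space.

In Section~\ref{S:model} we fit an arbitrary compound Poisson model and find the point at which the posterior for $\theta$ concentrates. It depends on the jump model only through the sums that its jumps can form. Section~\ref{S:efficient} shows that a model able to produce small jumps of both signs gives efficient inference with no correction at all, even when the true jumps have infinite activity and any Blumenthal--Getoor index below one. In Section~\ref{S:twopoint} we analyze the crudest such model, whose jumps all have the same magnitude. We obtain a necessary and sufficient condition for its efficiency, and the limit distribution of its bias. This identifies the paths at which the choice of jump model is irrelevant to first order, and shows that our general rate for finitely many jumps has the best possible exponent.

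The mechanism is simple to describe. The posterior can build one true jump out of many of its own, all placed between two consecutive observations. This is very unlikely under the model, but it is much cheaper than explaining the jump by volatility.

\section{A misspecified jump model}
\label{S:model}

Write $J_t=\sum_{u_j\le t}x_j$, with distinct times $u_j\in(0,1]$, nonzero sizes $x_j$, and $V=\sum_j|x_j|<\infty$. Call $((i-1)/n,i/n]$ the $i$th window, and let $D_i$ and $\mu_i$ be the increments of $X$ and $J$ over it. Following \citet{martin2016}, we write $\prob^\star$ for the true distribution, with parameters $(\beta^\star,\theta^\star)$, and work mostly under the conditional distribution $\prob_J^\star$ given $J$. Then
\[ D_i=\mu_i+\xi_i, \qquad \xi_1,\ldots,\xi_n \text{ iid } \nm(\beta^\star/n,\theta^\star/n). \]

The working model omits the drift, as theirs does, and replaces $J$ by a compound Poisson process $J'$ with rate $\lambda$ and jump distribution $F$. Under the prior $\Pi$, which does not depend on $n$, the parameters $\theta$, $\lambda$ and $F$ are independent. Throughout, $\theta$ has a bounded, continuous, positive density $\pi$ on $(0,\infty)$, and $\lambda$ is either a fixed positive number or gamma distributed. The prior for $F$ may be degenerate, parametric or nonparametric.

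Let $N$ be the number of jumps of $J'$, let $v\in\RR^n$ be its vector of increments, and put $S(v)=\|D-v\|^2$, with $\|\cdot\|$ the Euclidean norm. Given $J'$, the likelihood is
\[ L_n(\theta,v)=\theta^{-n/2}\exp\{-nS(v)/(2\theta)\}. \]
We write $\Pi_n$ for the joint posterior and also for its $\theta$-marginal. The latter is a mixture,
\begin{equation}
\label{eq:mixture}
\Pi_n(d\theta)=\int Q_{S(v)}(d\theta)\,\Pi_n(dv), \qquad Q_s(d\theta)\propto \theta^{-n/2}e^{-ns/(2\theta)}\pi(\theta)\,d\theta .
\end{equation}
Here $Q_s$ is the posterior in the no-jumps model when the realized variance equals $s$.

Let $\mathcal S_F$ be the set of finite sums of points in the support of $F$, including the empty sum $0$. Define
\[ U=\essinf_{F}\sum_j \dist(x_j,\mathcal S_F)^2, \qquad \theta^\dagger=\theta^\star+U, \]
where the essential infimum is with respect to the prior.

\begin{theorem}
\label{thm:limit}
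Suppose that $J$ has finitely many jumps. Then, for any prior on $F$ and any $\delta>0$, $\Pi_n(|\theta-\theta^\dagger|>\delta)\to0$ in $\prob_J^\star$-probability.
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

The posterior therefore adds to the volatility the part of the jump variation that the model cannot reproduce. When $F=\delta_0$, this is the whole quadratic variation of $J$, and we recover the limit found by \citet{martin2016}. For a Poisson model $F=\delta_\tau$, with a prior on $\tau$ that has full support in $\RR$, only one sign can be fitted and
\[ U=\min\Bigl\{\sum_{x_j>0}x_j^2,\ \sum_{x_j<0}x_j^2\Bigr\}. \]
On the other hand, a model whose only jump sizes are $1$ and $-\sqrt2$ has $\mathcal S_F$ dense, so its posterior is consistent at every path with finitely many jumps.

\section{Efficiency without correction}
\label{S:efficient}

The natural benchmark is the posterior of an observer who sees $J$ and subtracts it,
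\[ \Pi_n^\circ=Q_{s_n}, \qquad s_n=\|\xi\|^2. \]
With $d$ the total variation distance, we call the working model \emph{efficient at $J$} if $d(\Pi_n,\Pi_n^\circ)\to0$ in $\prob_J^\star$-probability. This is equivalent to the Bernstein--von Mises statement
\[ d\bigl(\Pi_n,\,\nm(s_n,2\theta^{\star2}n^{-1})\bigr)\to0 . \]
Since $n^{1/2}(s_n-\theta^\star)$ is asymptotically $\nm(0,2\theta^{\star2})$, equal-tailed credible intervals then have the nominal limiting coverage and the length given by the no-jumps Cram\'er--Rao bound. If efficiency holds at almost all $J$, these conclusions also hold under $\prob^\star$, by dominated convergence.

Our main tool converts a lower bound on the prior mass near the true increments into a bound on the bias. We call a set \emph{negligible} if its posterior probability is $o_P(n^{-1})$.

\begin{proposition}
\label{prop:key}
Suppose that $\log^2n\le r_n\le n^{1-\eps}$ for some $\eps>0$, and that
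\begin{equation}
\label{eq:mass}
\Pi(\|v-\mu\|^2\le r_n/n)\ge e^{-r_n}.
\end{equation}
Then there is a constant $C$ such that, outside a negligible set,
\begin{equation}
\label{eq:good}
|S(v)-s_n|+\|v-\mu\|^2\le Cr_n/n \quad\text{and}\quad N\le Cr_n/\log n .
\end{equation}
Any event that does not involve the data and has prior probability at most $e^{-Cr_n}$ is negligible. Moreover, $d(\Pi_n,\Pi_n^\circ)=O_P(r_nn^{-1/2})$. The same holds along subsequences.
\end{proposition}

\begin{proof}
See the Appendix.
\end{proof}

Condition \eqref{eq:mass} is a prior mass condition of the kind used by \citet{ghosal2000}, and the use of an exponentially decreasing prior to limit the number of fitted coordinates is familiar from \citet{castillo2012}. A direct comparison of prior masses gives $N\le Cr_n$. That is not enough for a sharp result, since each spurious jump can remove an amount of order $n^{-1}\log n$ from $S(v)$. The main work is to gain the factor $\log n$ in \eqref{eq:good}.

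We ask the following of the working model: for some $A\ge2$ and all small $a>0$,
\begin{equation}
\label{eq:small}
\Pi\bigl\{F:\ F([a/A,a])\ge a^A \text{ and } F([-a,-a/A])\ge a^A\bigr\}\ge a^{A/a}.
\end{equation}
This holds if, with positive prior probability, $F$ has a density that is bounded away from zero near the origin. That covers the models of \citet{merton1976} and \citet{kou2002}, with any priors or fixed values for their jump size parameters, and Dirichlet process mixtures of normals. It also holds if $F$ is the law of $\tau Y$, where $Y$ has any fixed distribution that charges both open half-lines and the prior density of $\tau$ exceeds a power of $\tau$ near zero.

\begin{theorem}
\label{thm:bvm}
Assume \eqref{eq:small}. For every $J$ of finite variation and every sequence $a_n\in[n^{-1},1/\log n]$,
\begin{equation}
\label{eq:rate}
d(\Pi_n,\Pi_n^\circ)=O_P\Bigl(\frac{\log n}{a_nn^{1/2}}+n^{1/2}\sum_{i=1}^n\min(\mu_i^2,a_n^2)\Bigr).
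\end{equation}
In particular, the model is efficient at $J$ whenever $\sum_j|x_j|\log_+(1/|x_j|)<\infty$. If $\sum_j|x_j|^p<\infty$ for some $p\in[0,1)$, then
\[ d(\Pi_n,\Pi_n^\circ)=O_P\bigl(n^{1/2}(n^{-1}\log n)^{(2-p)/(3-p)}\bigr). \]
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

Nothing is assumed about how the working model relates to the law of $J$. The true jumps may be dependent, inhomogeneous in time, infinite in number, and outside the support of every $F$ in the model. For finitely many jumps, which is the case $p=0$, the error is $O_P(n^{-1/6}\log^{2/3}n)$.

\section{Exact results for a two-point model}
\label{S:twopoint}

Finite variation is a natural limit for Theorem~\ref{thm:bvm}, since over classes with $\sum_j|x_j|^p$ bounded and $p>1$ no estimator attains the rate $n^{-1/2}$ \citep{jacod.reiss2014}. Estimators designed for the purpose are efficient at this limit \citep[e.g.,][]{jacod.todorov2014}, so one might suspect that our extra logarithm is an artifact. To settle this, consider the jump distribution from which \citet{martin2016} simulate their data,
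\[ F=\tfrac12(\delta_{-\tau}+\delta_\tau), \]
but use it as the working model. Let $\tau^{-\gamma}$ have a gamma prior with rate $b$, for some $\gamma>0$. Condition \eqref{eq:small} holds when $\gamma\le1$. The choice $\gamma=2$ is the usual inverse gamma prior for $\tau^2$.

Jumps that share a window can merge or cancel, so a criterion in terms of sizes alone needs some control of the times. We assume that
\begin{equation}
\label{eq:energy}
\sum_{j\ne l}|x_jx_l|\,|u_j-u_l|^{-1/2}<\infty .
\end{equation}
This is automatic for finitely many jumps. It holds almost surely for a L\'evy process of finite variation: given the sizes, the times are iid uniform, so the sum has finite conditional mean. For $a,\tau\in(0,1]$, define
\[ \nu(a)=\#\{j:|x_j|>a\}, \quad R(\tau)=\sum_j\dist(x_j,\tau\ZZ)^2, \quad w(a)=a^{-\gamma}+a^{-1}\log(1/a). \]

\begin{theorem}
\label{thm:iff}
Let $J$ have finite variation and satisfy \eqref{eq:energy}. The two-point model is efficient at $J$ if and only if
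\begin{equation}
\label{eq:criterion}
w(a)\inf_{a\le\tau\le1}R(\tau)\to0 \quad\text{as } a\to0 .
\end{equation}
For $\gamma\le2$, this is equivalent to the following.
\begin{itemize}
\item[(a)] If $\gamma\le1$: $\ \nu(a)\,a\log(1/a)\to0$.
\item[(b)] If $1<\gamma<2$: $\ \nu(a)\,a^{2-\gamma}\to0$.
\item[(c)] If $\gamma=2$: $\ J$ has finitely many jumps.
\end{itemize}
\end{theorem}

\begin{corollary}
\label{cor:all}
Let $J$ have finite variation and satisfy \eqref{eq:energy}. Then all working models satisfying \eqref{eq:small} are efficient at $J$ if and only if $\nu(a)\,a\log(1/a)\to0$ as $a\to0$.
\end{corollary}

\begin{proof}
See the Appendix for both results.
\end{proof}

Thus the logarithm cannot be removed. For example, the L\'evy measure $\sum_{m\ge1}m^{-2}e^{m^2}\delta_{e^{-m^2}}$ gives paths of finite variation that almost surely violate the condition in Corollary~\ref{cor:all}. Part (c) says that the two-point model with the standard prior is efficient on precisely the class of paths considered by \citet{martin2016}.

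For $\gamma>2$, criterion \eqref{eq:criterion} depends on the arithmetic of the jump sizes. In fact, the bias does so for every $\gamma$, because the posterior is searching for a common approximate divisor $\tau$ of the $x_j$. To describe the result, let $k\ge2$ and $\sigma=\max(\gamma,1)$. For $y=(y_1,y')\in\RR\times\RR^{k-1}$ with $y_1>0$, put
\[ \Phi(y)=y_1^\sigma+\|y'\|^2/y_1^2 . \]
If $\Phi$ has a unique minimizer among the points of a lattice $\Lambda\subset\RR^k$ with $y_1>0$, let $\zeta(\Lambda)$ be the value of $\|y'\|^2/y_1^2$ at that point. By a \emph{Haar lattice} we mean a random lattice of covolume one whose law is invariant under $\mathrm{SL}_k(\RR)$. For such a lattice, $\zeta(\Lambda)$ is almost surely defined and positive.

\begin{theorem}
\label{thm:lattice}
In the two-point model, let $\lambda$ have a gamma prior and $\theta$ an inverse gamma prior. Suppose that $J$ has exactly $k\ge2$ jumps and that $x=(x_1,\ldots,x_k)$ has a Lebesgue density. Put
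\[ b_n=\|x\|^2\Bigl(\frac{2\theta^\star c_n}{n\|x\|^2}\Bigr)^{\frac{2k}{2k+\sigma(k-1)}}, \qquad
c_n=\begin{cases}\|x\|_1\|x\|^{-1}\log n, & \gamma\le1,\\ b\|x\|^{-\gamma}, & \gamma>1.\end{cases} \]
Fix $\alpha\in(0,1)$, and let $q_n$ and $q_n^\circ$ be the $\alpha$-quantiles of $\Pi_n$ and $\Pi_n^\circ$. Then, under $\prob^\star$,
\[ (q_n-q_n^\circ)/b_n\to\zeta(\Lambda) \quad\text{in distribution}, \]
where $\Lambda$ is a Haar lattice in $\RR^k$. If $\sigma(k-1)<2k$, then $d(\Pi_n,\Pi_n^\circ)/(n^{1/2}b_n)$ is bounded away from $0$ and $\infty$ in probability.
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

For $\gamma\le1$, the total variation error has exact order
\[ n^{-(k+1)/(6k-2)}(\log n)^{2k/(3k-1)} . \]
Letting $k$ grow shows that the exponent $1/6$ after Theorem~\ref{thm:bvm} cannot be improved. For $\gamma>2$, the arithmetic can matter at first order. With $\gamma=3$, for instance, credible intervals are asymptotically valid when there are two jumps. With three jumps they are displaced by a random multiple of their length, and with four or more their coverage tends to zero. Diophantine approximation has determined statistical rates before, in boxcar deconvolution \citep{johnstone2004}; there the relevant number is a known feature of the experiment.

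\section{Concluding remarks}
\label{S:discuss}

We have studied the marginal posterior for the volatility under a compound Poisson jump model that need bear no relation to the true jumps. Under the conditions of Theorem~\ref{thm:bvm}, this posterior makes for itself the adjustment that \citet{martin2016} apply by hand. The case for ignoring the jumps then rests on computation and on finite-sample accuracy. Both remain serious considerations. Theorem~\ref{thm:lattice} shows that a poor jump model can converge slowly, and that it does so by stacking a growing number of jumps in a few windows. In particular, our results concern the exact likelihood, and do not cover the common approximation that allows at most one jump per window.

The proofs use the constancy of the volatility, the absence of microstructure noise, and the exponential tail of the prior on the number of jumps. We have not determined what happens with heavier-tailed priors on $\lambda$, or with working models of infinite activity such as the variance gamma process.

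\appendix

\section{Proofs}

\subsection{Preliminaries}

Positive constants $C$ and $c$ may depend on $J$, $\theta^\star$ and the prior, and may change from line to line. We take $n$ large, and ``w.h.p.'' means with $\prob_J^\star$-probability tending to one. The likelihood ratio of drift $\beta^\star$ to drift $0$ is $\exp\{(\beta^\star\sum_i\xi_i-\beta^{\star2}/2)/\theta^\star\}$, whose law does not depend on $n$. The two sequences of laws are therefore mutually contiguous, and we assume that $\beta^\star=0$.

The prior probabilities $p_j=\Pi(N=j)$ are Poisson or negative binomial. Hence, for some $\eta<1$ and all $j,l\ge0$,
\begin{equation}
\label{eq:p}
p_{j+l}\le C\eta^lp_j, \qquad p_j\ge c^{j+1}/j! .
\end{equation}
Let $M$ be the number of jumps of $J'$ in a fixed nonempty set $I$ of windows. For $t=cn/|I|$ with $c$ small, the prior mean of $t^M$ is at most that of $(1+c)^N$, which is finite. Thus
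\begin{equation}
\label{eq:M}
\Pi(M\ge j)\le C(C|I|/n)^j .
\end{equation}

The normalizing constant $g_n(s)=\int\theta^{-n/2}e^{-ns/(2\theta)}\pi(\theta)\,d\theta$ is convex and decreasing in $s$. It equals $\Gamma(n/2-1)(ns/2)^{1-n/2}\bar\pi_n(s)$, where $\bar\pi_n(s)$ is the mean of $\pi$ under the inverse gamma law with shape $n/2-1$ and scale $ns/2$. We have $\bar\pi_n\to\pi$ locally uniformly, and $Q_s$ has density $\pi/\bar\pi_n(s)$ with respect to that law. Uniformly for $s,s'$ in a compact subset of $(0,\infty)$, it follows that
\begin{align}
\log g_n(s)&=-\tfrac n2(1+\log s)+O(\log n), \label{eq:g}\\
Q_s\bigl(|\theta-s|>\tfrac12\log^{-2}n\bigr)&=o(n^{-1}), \label{eq:tail}\\
d(Q_s,Q_{s'})&\le Cn^{1/2}|s-s'|. \label{eq:lip}
\end{align}
For \eqref{eq:lip}, note that the $s$-derivative of the density of $Q_s$ has $L^1$-norm at most $n\int|\theta^{-1}-s^{-1}|\,Q_s(d\theta)\le Cn^{1/2}$. By Scheff\'e's lemma, also $d(Q_s,\nm(s,2\theta^{\star2}/n))\to0$ as $n\to\infty$ and $s\to\theta^\star$.

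Let $Z_n=\int g_n(S(v))\,\Pi(dv)$ be the denominator of the posterior. We use repeatedly that
\begin{equation}
\label{eq:S}
S(v)=s_n+\|\mu-v\|^2+2\langle\xi,\mu-v\rangle .
\end{equation}
Apply Jensen's inequality to the prior conditioned on $\{\|v-\mu\|\le\delta\}$. The conditional mean of $\mu-v$ is a fixed vector of norm at most $\delta$, so
\begin{equation}
\label{eq:evidence}
Z_n\ge\Pi(\|v-\mu\|\le\delta)\;g_n\bigl(s_n+\delta^2+O_P(\delta n^{-1/2})\bigr).
\end{equation}
Finally, put $L^\star=L_n(\theta^\star,\mu)$. Each ratio $L_n(\theta,v)/L^\star$ has mean one, so for events $B_n$ that do not involve the data,
\begin{equation}
\label{eq:remaining}
\Pi_n(B_n)=O_P(1)\,\Pi(B_n)\,L^\star/Z_n .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:limit}}

For large $n$, the $k$ jumps lie in distinct windows, which form a set $I$. Fix $\eps>0$. By the definition of $U$, there are fixed numbers of working jumps which, placed in these windows with none elsewhere, give $\|v-\mu\|^2\le U+\eps$ with positive probability. Thus $\Pi(\|v-\mu\|^2\le U+\eps)\ge n^{-C}$. Put $\ell(\theta)=-\frac12\log\theta-\theta^\dagger/(2\theta)$. Since $\eps$ is arbitrary, \eqref{eq:g} and \eqref{eq:evidence} give
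\begin{equation}
\label{eq:Zlimit}
n^{-1}\log Z_n\ge\ell(\theta^\dagger)-o_P(1).
\end{equation}

Suppose first that $U=0$. Then $\Pi_n(S(v)>\theta^\star+\eps)\le g_n(\theta^\star+\eps)/Z_n\to0$. Also $L^\star/Z_n\le e^{o_P(n)}$, so $\Pi_n(N>\eps n)\to0$ by \eqref{eq:p} and \eqref{eq:remaining}. When $N\le\eps n$, the vectors $v$ and $\mu$ differ in at most $\eps n+k$ coordinates. By Cauchy--Schwarz, w.h.p.,
\[ S(v)\ge s_n-\Bigl\{(\eps n+k)\sum_i\xi_i^4\Bigr\}^{1/2}\ge\theta^\star(1-2\eps^{1/2}). \]
So $S(v)$ concentrates at $\theta^\star$, and the claim follows from \eqref{eq:mixture} and \eqref{eq:tail}.

Now suppose that $U>0$, and take $\delta,\eps<U$. Under the prior, $v_i\in\mathcal S_F$ almost surely. Therefore, w.h.p., $\sum_{i\in I}(D_i-v_i)^2\ge U-\eps$ for prior-almost all $v$. Let $L^0(\theta,v)$ be the factor of $L_n(\theta,v)$ that comes from the windows outside $I$, and let $\bar\theta=\max(\theta,\theta^\star)$. The ratio $L^0(\theta,v)/L^0(\bar\theta,0)$ has mean one if $\theta\le\theta^\star$. Otherwise its mean is
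\[ \exp\Bigl\{\frac{n(\theta^\star-\theta)}{2\theta^2}\sum_{i\notin I}v_i^2\Bigr\}\le1. \]
By Markov's inequality,
\[ \int_{|\theta-\theta^\dagger|>\delta}L_n\,d\Pi\le O_P(1)\sup_{|\theta-\theta^\dagger|>\delta}\theta^{-k/2}e^{-n(U-\eps)/(2\theta)}L^0(\bar\theta,0). \]
The function on the right increases on $(0,\theta^\star]$, so we may restrict the supremum to $\theta\ge\theta^\star$. There it is at most $\exp[n\{\ell(\theta)+\eps/\theta^\star\}]$, w.h.p. Since $\ell$ increases strictly up to $\theta^\dagger$ and decreases strictly afterwards, comparison with \eqref{eq:Zlimit} for small $\eps$ completes the proof.

\subsection{Proof of Proposition~\ref{prop:key}}

Write $r=r_n$ and $h=2(\theta^\star n^{-1}\log n)^{1/2}$. We work on the event $\max_i|\xi_i|\le3h/4$, which holds w.h.p.

\emph{Step 1: first bounds.} We have $\log L^\star\le-\frac n2(1+\log s_n)$. So \eqref{eq:mass}, \eqref{eq:g} and \eqref{eq:evidence} give $Z_n\ge e^{-Cr}\max\{g_n(s_n),L^\star\}$ w.h.p. By \eqref{eq:g} and the monotonicity of $g_n$, the set $\{S(v)>s_n+Cr/n\}$ is negligible for large $C$. By \eqref{eq:remaining}, so is every event of prior probability at most $e^{-Cr}$.

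Let $I=\{i:|\mu_i|>h/16\}$, so that $|I|\le16V/h\le n^{1/2}$, and let $M$ count the jumps of $J'$ in $I$. From \eqref{eq:p} and \eqref{eq:M}, outside a negligible set,
\[ N\le Cr \quad\text{and}\quad M\le j_0:=Cr/\log n . \]

\emph{Step 2: the effect of fitting noise.} By \eqref{eq:S},
\[ S(v)-s_n=\tfrac12\|\mu-v\|^2+\sum_iT_i(v_i), \qquad T_i(y)=\tfrac12(\mu_i-y)^2+2\xi_i(\mu_i-y). \]
Always $T_i(y)\ge-2\xi_i^2\ge-2h^2$. Let $G=\{i:|\mu_i|\le4h\}$. Then $T_i(0)\ge0$ for $i\notin G$, and $T_i(0)\le16h^2$ for $i\in G$. With $\mu_G$ the restriction of $\mu$ to $G$,
\begin{equation}
\label{eq:G}
\sum_{i\in G}T_i(0)=\tfrac12\|\mu_G\|^2+O_P(n^{-1/2})\|\mu_G\|\ge-O_P(n^{-1}).
\end{equation}
At most $N$ of the $v_i$ are nonzero. Therefore, simultaneously for all $J'$,
\begin{equation}
\label{eq:overfit}
S(v)-s_n\ge\tfrac12\|\mu-v\|^2-18Nh^2-O_P(n^{-1}).
\end{equation}
With Step 1, this gives $|S(v)-s_n|\le Cn^{-\eps}\log n$ outside a negligible set. By \eqref{eq:mixture} and \eqref{eq:tail}, the complement of $\Theta_n=\{|\theta-\theta^\star|\le\log^{-2}n\}$ is negligible.

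\emph{Step 3: jumps outside $I$.} Fix $\theta\in\Theta_n$, and let $\varphi_\theta$ be the $\nm(0,\theta/n)$ density. Write $\E_{j,F}$ for expectation when $J'$ has $j$ independent jumps, with uniform times and with sizes from $F$. Define
\begin{align*}
A_j(F)&=\E_{j,F}\Bigl[\,\prod_{i\in I}\varphi_\theta(D_i-v_i);\ \text{all jumps fall in } I\Bigr],\\
B_l(F)&=\E_{l,F}\Bigl[\,\prod_{i\notin I}\frac{\varphi_\theta(D_i-v_i)}{\varphi_\theta(D_i)};\ \text{no jump falls in } I\Bigr].
\end{align*}
Given $\theta$, the posterior weight of $\{M=j,\,N-M=l,\,dF\}$ is proportional to $p_{j+l}\binom{j+l}{j}A_j(F)B_l(F)\,\Pi(dF)$, and $B_0=1$. Keeping only the terms with $l=0$ in the normalizing sum, we get
\begin{equation}
\label{eq:ratio}
\Pi_n(M\le j_0,\,N-M\ge l_0\mid\theta)\le C\sum_{j\le j_0}\int\sum_{l\ge l_0}\eta^l\binom{j+l}{j}B_l(F)\,\omega(j,dF).
\end{equation}
Here $\omega(j,dF)\propto p_jA_j(F)\,\Pi(dF)$ is a probability measure. It depends on the data only through $(D_i)_{i\in I}$, so it is independent of the $B_l(F)$.

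The event $\Omega=\{\max_{i\notin I}|D_i|\le h\}$ holds w.h.p. For $|y|\le h$ and $\theta\in\Theta_n$,
\[ \frac{\varphi_{\theta^\star}(y-\mu_i)}{\varphi_\theta(y)}\le e_i:=(1+C/\log n)\exp(nh|\mu_i|/\theta^\star). \]
Hence the $i$th factor in $B_l$, restricted to $\{|D_i|\le h\}$, has mean at most $e_i$, and at most one if window $i$ receives no jump. Since $e_i\ge1$, we may charge a factor $e_i$ to every jump in window $i$. This gives
\[ \E_J^\star\{B_l(F)1_\Omega\}\le\Bigl(n^{-1}\sum_{i\notin I}e_i\Bigr)^l . \]
For $i\notin I$ we have $nh|\mu_i|/\theta^\star\le\frac14\log n$. Using $e^u\le1+ue^u$,
\[ n^{-1}\sum_{i\notin I}e_i\le(1+C/\log n)(1+n^{1/4}hV/\theta^\star)\to1 . \]
Choose $t>1$ with $\eta t^2<1$. For large $n$, the mean on $\Omega$ of \eqref{eq:ratio} is at most
\[ C\max_{j\le j_0}\sum_{l\ge l_0}(\eta t)^l\binom{j+l}{j}\le Ct^{-l_0}(1-\eta t^2)^{-j_0-1}. \]
Since $r/\log n\ge\log n$, this is at most $n^{-3}$ when $l_0$ is a large multiple of $r/\log n$.

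It remains to integrate over $\theta$. Restricting the integral that defines $g_n(s)$ to $[\theta,\theta(1+1/n)]$ shows that, for every $s$, the density of $Q_s$ is at most $Cn$ on $\Theta_n$. By \eqref{eq:mixture}, the same holds for $\Pi_n$. By Fubini's theorem, $\Pi_n(\Theta_n,\,M\le j_0,\,N-M\ge l_0)$ has mean $O(n^{-2})$ on $\Omega$. Thus $N\le Cr/\log n$ outside a negligible set.

\emph{Step 4: conclusion.} Inserting this bound in \eqref{eq:overfit}, and using the upper bound on $S(v)$ from Step 1, gives \eqref{eq:good}. The total variation bound follows from \eqref{eq:mixture} and \eqref{eq:lip}.

\subsection{Proof of Theorem~\ref{thm:bvm}}

Write $a=a_n$, and fix $F$ in the set appearing in \eqref{eq:small}. Consider a window with $\mu_i>a$, and let $l_i=\lfloor A\mu_i/a\rfloor$. With probability at least $a^{Al_i}$, all of $l_i$ independent draws from $F$ lie in $[a/A,a]$. Their total then exceeds $\mu_i-a$, so one of their partial sums lies in $[\mu_i-a,\mu_i]$. Hence there is $m_i\le l_i$ such that the sum of $m_i$ draws is within $a$ of $\mu_i$ with probability at least $a^{Al_i}/l_i$. The case $\mu_i<-a$ is symmetric.

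Let $m=\sum_im_i\le\sum_il_i\le AV/a$, the sums being over the windows with $|\mu_i|>a$. Place $m_i$ jumps in each of these windows and none elsewhere. By \eqref{eq:p} and $a\ge n^{-1}$,
\[ \Pi\Bigl\{\|v-\mu\|^2\le\sum_i\min(\mu_i^2,a^2)\Bigm|F\Bigr\}\ge p_m\,n^{-m}\prod_{|\mu_i|>a}\frac{a^{Al_i}}{l_i}\ge e^{-Ca^{-1}\log n}. \]
By \eqref{eq:small}, condition \eqref{eq:mass} therefore holds with
\[ r_n=C\Bigl\{a^{-1}\log n+n\sum_i\min(\mu_i^2,a^2)\Bigr\}\ge\log^2n . \]
Along the indices with $r_n\le n^{1/2}$, Proposition~\ref{prop:key} gives \eqref{eq:rate}. Along the others it is trivial.

Suppose that $\sum_j|x_j|\log_+(1/|x_j|)<\infty$. By subadditivity,
\[ \sum_i\min(\mu_i^2,a^2)\le a\sum_j\min(|x_j|,a)=o\bigl(a/\log(1/a)\bigr), \quad a\to0, \]
uniformly in $n$. The last step is dominated convergence, since $\min(|x|,a)\log(1/a)\le|x|\log(1/|x|)$ when $a,|x|\le e^{-1}$. With $a_n=Kn^{-1/2}\log n$, the quantity in \eqref{eq:rate} is $K^{-1}+o(1)$. Letting $K\to\infty$ slowly proves efficiency. Finally, $\sum_i\min(\mu_i^2,a^2)\le a^{2-p}\sum_j|x_j|^p$ for $0\le p<1$, and the choice $a_n=(n^{-1}\log n)^{1/(3-p)}$ gives the stated rate.

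\subsection{Proofs of Theorem~\ref{thm:iff} and Corollary~\ref{cor:all}}

Let $\kappa_n$ be the sum of $|x_jx_l|$ over ordered pairs of distinct jumps in a common window. Such pairs have $|u_j-u_l|\le n^{-1}$, so $\kappa_n=o(n^{-1/2})$ by \eqref{eq:energy}. If $\psi$ is even and subadditive, with $0\le\psi(y)\le|y|$, then $|\psi(y+z)^2-\psi(y)^2-\psi(z)^2|\le2|yz|$. By induction and continuity,
\begin{equation}
\label{eq:collision}
\Bigl|\sum_i\psi(\mu_i)^2-\sum_j\psi(x_j)^2\Bigr|\le\kappa_n .
\end{equation}
This applies to $\psi=\dist(\cdot,\tau\ZZ)$ and to $\psi=\min(|\cdot|,a)$.

Define the nondecreasing function
\[ f(n)=\inf_{0<\tau\le1}\{w(\tau)+nR(\tau)\}. \]
Condition \eqref{eq:criterion} is equivalent to $f(n)=o(n^{1/2})$. Indeed, $w$ is continuous and decreasing. Under \eqref{eq:criterion}, choosing $a$ with $w(a)=\eps n^{1/2}$ gives $f(n)\le\eps n^{1/2}+o(n^{1/2})$. Conversely, if $f(n)=o(n^{1/2})$, take $n=\lceil w(a)^2\rceil$. A near-minimizer $\tau$ then has $w(\tau)=o(w(a))$, so that $\tau\ge a$, and $R(\tau)=o(1/w(a))$.

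\emph{Sufficiency.} We have
\begin{equation}
\label{eq:Rsmall}
R(\tau)\le\tau\sum_j\min(|x_j|,\tau)=o(\tau), \quad \tau\to0 .
\end{equation}
Taking $\tau=n^{-1/(\sigma+1)}$, with $\sigma=\max(\gamma,1)$, shows that $f(n)\le n^{1-\eps}$ for some $\eps>0$. Now choose $\tau$ with $w(\tau)+nR(\tau)\le2f(n)$; then $\tau\ge n^{-1}$. Let $m_i$ be an integer nearest to $\mu_i/\tau$, so that $\|m\|_1\le2V/\tau$. For $\tau'\in[\tau,\tau+n^{-2}]$, \eqref{eq:collision} gives
\[ \|\tau'm-\mu\|^2\le2R(\tau)+2\kappa_n+8V^2n^{-2}. \]
The prior probability that the jump magnitude is such a $\tau'$, and that $v=\tau'm$, is at least
\[ n^{-C}e^{-b\tau^{-\gamma}}p_{\|m\|_1}(2n)^{-\|m\|_1}\ge\exp\{-C(\tau^{-\gamma}+\tau^{-1}\log n)\}. \]
Also $\tau^{-1}\log n\le4w(\tau)+n^{1/4}\log n$. So Proposition~\ref{prop:key} always applies with
\[ r_n=C\{f(n)+n\kappa_n+n^{1/3}\}=Cf(n)+o(n^{1/2}). \]
In particular, $f(n)=o(n^{1/2})$ implies efficiency.

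\emph{Necessity.} Assume efficiency, and assume $J\ne0$, since otherwise $R\equiv0$. Then $\|\mu\|$ is bounded away from zero, so \eqref{eq:good} implies $N\tau\ge\|v\|\ge c$, and hence $\tau^{-1}\log n\le Cr_n$. The event $\{\tau^{-\gamma}>Cr_n\}$ is negligible by Proposition~\ref{prop:key}. If $\tau>1$, replace it by $\tau/\lceil\tau\rceil\in(\frac12,1]$. We conclude that, outside a negligible set,
\begin{equation}
\label{eq:tau}
v\in(\tau\ZZ)^n \text{ for some } \tau\le1 \text{ with } w(\tau)\le Cr_n .
\end{equation}

Recall $h$, $G$ and $T_i$ from the proof of Proposition~\ref{prop:key}. We have $w(h)\ge cnh$ and $nh/n^{1/2}\to\infty$. For fixed $K\ge1$, \eqref{eq:Rsmall} gives
\[ f(n)\le w(Kh)+nR(Kh)\le\{K^{-1}+o(1)\}\,w(h). \]
Thus $r_n=o(w(h))$, and \eqref{eq:tau} forces $\tau\ge12h$. If $i\in G$ and $v_i\ne0$, then $|\mu_i-v_i|\ge8h$, so $T_i(v_i)\ge16h^2\ge T_i(0)$. There are at most $V/(4h)=o(n^{1/2})$ windows outside $G$, so $\sum_{i\notin G}T_i(v_i)\ge-2\sum_{i\notin G}\xi_i^2=-o_P(n^{-1/2})$. With \eqref{eq:G} and \eqref{eq:collision}, this gives, uniformly on \eqref{eq:tau},
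\begin{equation}
\label{eq:under}
S(v)-s_n\ge\tfrac12R(\tau)-o_P(n^{-1/2}).
\end{equation}

Let $P_n$ be the posterior law of $n^{1/2}\{S(v)-s_n\}$. By \eqref{eq:mixture} and \eqref{eq:good}, the posterior law of $n^{1/2}(\theta-s_n)$ is within $o_P(1)$ of $P_n*\nm(0,2\theta^{\star2})$ in total variation. By efficiency, the characteristic function of $P_n$ tends to one locally uniformly, so $P_n\to\delta_0$ weakly, in probability. Together with \eqref{eq:tau} and \eqref{eq:under}, this shows that there are numbers $\tau_n\le1$ with $w(\tau_n)\le Cr_n$ and $R(\tau_n)=o(n^{-1/2})$. Using $\tau_n$ in the definition of $f(Kn)$, we obtain, for each fixed integer $K$,
\[ f(Kn)\le C_0f(n)+o(n^{1/2}), \]
where $C_0$ does not depend on $K$. Take $K\ge\max(2,4C_0^2)$. Then $\tilde f(n)=n^{-1/2}f(n)$ satisfies $\tilde f(Kn)\le\frac12\tilde f(n)+o(1)$. Hence $\tilde f(K^j)\to0$, and $f(n)=o(n^{1/2})$ by monotonicity.

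\emph{The three cases.} Write $R_*(a)=\inf_{a\le\tau\le1}R(\tau)$. Then
\begin{equation}
\label{eq:sandwich}
\sum_{|x_j|\le a/2}x_j^2\le R_*(a)\le\sum_j\min(x_j^2,a^2)=\int_0^a2u\,\nu(u)\,du .
\end{equation}
Let $\gamma<2$. The function $\chi(a)=1/\{a^2w(a)\}$ is regularly varying at zero with index $\sigma-2\in[-1,0)$, and (a) and (b) both say that $\nu=o(\chi)$. If this holds, the integral in \eqref{eq:sandwich} is $o(a^2\chi(a))$, which is \eqref{eq:criterion}. Conversely, under \eqref{eq:criterion}, the number of jumps with $a/4<|x_j|\le a/2$ is at most $16R_*(a)/a^2=o(\chi(a))$. Summing over dyadic ranges gives $\nu=o(\chi)$, because the index is negative.

Let $\gamma=2$, so that $w(a)\sim a^{-2}$. If there are infinitely many jumps, then $R_*(a)\ge a^2/4$ along the sequence $a=2|x_j|\to0$, and \eqref{eq:criterion} fails. Suppose there are $k<\infty$ jumps. The function $t\mapsto\sum_j\dist(tx_j,\ZZ)^2$ is almost periodic in Bohr's sense and vanishes at zero. So, for each $\eps>0$, the set where it is at most $\eps$ has bounded gaps. For small $a$ this set contains a point $t\in[1/(2a),1/a]$, and $R_*(a)\le R(1/t)\le4\eps a^2$. This proves (c).

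\emph{The corollary.} Necessity is part (a). For sufficiency, \eqref{eq:collision} and the identity in \eqref{eq:sandwich} give $\sum_i\min(\mu_i^2,a^2)\le o(a/\log(1/a))+\kappa_n$. Apply \eqref{eq:rate} with $a_n=Kn^{-1/2}\log n$, as before.

\subsection{Proof of Theorem~\ref{thm:lattice}}

Put $\rho=2k/(k-1)$, and define $H=H_n$ and $E_n$ by
\[ E_n=c_nH^\sigma=\frac{n\|x\|^2H^{-\rho}}{2\theta^\star}. \]
Then $b_n=\|x\|^2H^{-\rho}=2\theta^\star E_n/n$, and $E_n=n^{\sigma/(\sigma+\rho)+o(1)}$. For $m\in\ZZ^k$, write $m=t\,x/\|x\|+m^\perp$ with $m^\perp$ orthogonal to $x$. Identify $x^\perp$ isometrically with $\RR^{k-1}$, and set
\[ y(m)=\bigl(t/H,\ H^{1/(k-1)}m^\perp\bigr). \]
The points $y(m)$ form a lattice $\Lambda_n$ of covolume one.

\emph{Step 1: the limiting lattice.} We use the equidistribution of expanding horospheres; see \citet[Prop.~2.2.1]{kleinbock1996} and \citet[Sec.~5]{marklof2010}. It states that, if a random vector $z\in\RR^{k-1}$ has a Lebesgue density, then the lattice
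\begin{equation}
\label{eq:horo}
\bigl\{\bigl(m_1/K,\ K^{1/(k-1)}(m'-m_1z)\bigr):\ (m_1,m')\in\ZZ\times\ZZ^{k-1}\bigr\}
\end{equation}
converges in distribution to a Haar lattice as $K\to\infty$. Take $z=(x_2,\ldots,x_k)/x_1$. The statement also applies conditionally on any event $\{x\in B\}$ of positive probability, so the convergence is joint with $x$, and the limit is independent of $x$.

Write $H_n=c(x)K_n$ with $K_n$ deterministic. We have $m=(m_1/x_1)x+(0,m'-m_1z)$. It follows that $\Lambda_n$ is the image of \eqref{eq:horo}, with $K=K_n$, under a block triangular matrix of determinant $\pm1$. Its diagonal blocks depend only on $x$, and its off-diagonal block is $O(K_n^{-k/(k-1)})$. By invariance of the Haar law, $\Lambda_n$ converges in distribution to a Haar lattice $\Lambda$.

Set $\Phi=\infty$ on $\{y_1\le0\}$. Then $\Phi:\RR^k\setminus\{0\}\to(0,\infty]$ is continuous and has bounded sublevel sets, so its minimum over a lattice is attained. For distinct $m,\tilde m\in\ZZ^k$, the equation $\Phi(Bm)=\Phi(B\tilde m)<\infty$ holds only on a null set of $B\in\mathrm{SL}_k(\RR)$. Indeed, if $m$ and $\tilde m$ are parallel, it has no solution. Otherwise, for almost every $B$ the first coordinates of $Bm$ and $B\tilde m$ differ, and then the equation holds for at most one point of the orbit $\{\mathrm{diag}(e^{u},e^{-u/(k-1)},\ldots,e^{-u/(k-1)})B:u\in\RR\}$. So the minimizer is almost surely unique. Almost surely no nonzero point of $\Lambda$ has $y'=0$, so $\zeta(\Lambda)>0$.

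Let $\mathcal U_\eps$ be the set of lattices on which the minimum of $\Phi$ is less than $1/\eps$ and is exceeded by more than $\eps$ at every point other than the minimizer. This set is open, $\zeta$ is continuous on it, and its Haar probability tends to one as $\eps\to0$. By the portmanteau and dominated convergence theorems, it suffices to fix $J$ and show that
\begin{equation}
\label{eq:goal}
(q_n-q_n^\circ)/b_n-\zeta(\Lambda_n)\to0
\end{equation}
in $\prob_J^\star$-probability, along the indices $n$ with $\Lambda_n\in\mathcal U_\eps$. For these $n$, let $y(m^*)$ be the minimizer and let $t^*$ be the corresponding value of $t$.

\emph{Step 2: a deterministic expansion.} Define
\[ \mathcal E(m,\tau)=\|m\|_1\log n+b\tau^{-\gamma}+\frac{n\|x-\tau m\|^2}{2\theta^\star}. \]
The following statements are uniform on $\{\mathcal E\le CE_n\}$, for any fixed $C$. First, $\|x-\tau m\|\to0$, so $\tau t\to\|x\|$ and $\tau\|m\|_1\to\|x\|_1$. The first term of $\mathcal E$ if $\gamma\le1$, and the second if $\gamma>1$, then shows that
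\begin{equation}
\label{eq:range}
c/H\le\tau\le C, \qquad \|m\|_1\le CH=o(E_n).
\end{equation}
That term equals $E_n\{y_1^\sigma+o(1)\}$, where $y=y(m)$, and the other of the two is $o(E_n)$. Next, since $\rho=2+2/(k-1)$,
\begin{equation}
\label{eq:residual}
\|x-\tau m\|^2=(\|x\|-\tau t)^2+\tau^2\|m^\perp\|^2=(\|x\|-\tau t)^2+b_n\bigl\{\|y'\|^2/y_1^2+o(1)\bigr\}.
\end{equation}
Therefore
\begin{equation}
\label{eq:energyexp}
\mathcal E(m,\tau)/E_n=\Phi(y(m))+(\|x\|-\tau t)^2/b_n+o(1).
\end{equation}
Let $\tau^*=\|x\|/t^*$. Then $1/\tau^*\le CH$ and $\|x-\tau^*m^*\|^2=b_n\zeta(\Lambda_n)$. Hence $\mathcal E(m^*,\tau)=O(E_n)$ for $\tau\in[\tau^*,\tau^*+n^{-2}]$, and on this interval \eqref{eq:energyexp} equals $\Phi(y(m^*))+o(1)$.

\emph{Step 3: the posterior.} Given $\tau$, consider the event that $v=\tau m$ on the $k$ windows containing true jumps and $v=0$ elsewhere. Its prior probability is at least $p_{\|m\|_1}(2n)^{-\|m\|_1}$, and by \eqref{eq:M} it is at most $C(C/n)^{\|m\|_1}$. Since $N$ is negative binomial, this probability is
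\[ \exp\{-\|m\|_1\log n+O(\|m\|_1+1)\}. \]
On the range \eqref{eq:range}, the prior density of $\tau$ is $\exp\{-b\tau^{-\gamma}+O(\log n)\}$. Taking $m=m^*$ and $\tau\in[\tau^*,\tau^*+n^{-2}]$ shows that Proposition~\ref{prop:key} applies with $r_n=CE_n$.

Now let $\tau m$ denote the restriction of $v$ to the $k$ windows. By the proposition, outside a negligible set, $\mathcal E(m,\tau)\le CE_n$ and $\|v-\mu\|^2\le CH^{-\rho}$. A nonzero $v_i$ in any other window would contribute at least $\tau^2\ge cH^{-2}$ to the last quantity. As $\rho>2$, there is none. On the set where $\mathcal E\le CE_n$ and $v$ vanishes in the other windows, \eqref{eq:S} gives, uniformly,
\[ S(v)-s_n=\|x-\tau m\|^2+O_P(n^{-1/2}b_n^{1/2})=\|x-\tau m\|^2+o_P(b_n). \]
By \eqref{eq:g}, the posterior density of $(m,\tau)$ on this set, with respect to counting measure times Lebesgue measure, is proportional to $\exp\{-\mathcal E(m,\tau)+o_P(E_n)\}$. By \eqref{eq:range}, the set has measure at most $n^C$. Comparison with $\{m^*\}\times[\tau^*,\tau^*+n^{-2}]$ shows that, for each $\delta>0$, the set $\{\mathcal E/E_n>\Phi(y(m^*))+\delta\}$ is negligible. Take $\delta<\eps$. By \eqref{eq:residual} and \eqref{eq:energyexp}, outside a negligible set we have $m=m^*$ and
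\begin{equation}
\label{eq:shift}
|S(v)-s_n-b_n\zeta(\Lambda_n)|\le2\delta b_n .
\end{equation}

\emph{Step 4: quantiles.} Under an inverse gamma prior with parameters $(a_0,b_0)$, $Q_s$ is the law of $(b_0+ns/2)/Y_n$, where $Y_n$ is gamma with shape $a_0+n/2$ and unit rate. Its $\alpha$-quantile is affine in $s$, with slope $1+o(1)$, and it moves by $O(n^{-3/2})=o(b_n)$ when $\alpha$ moves by $n^{-1}$. So \eqref{eq:mixture} and \eqref{eq:shift} give \eqref{eq:goal}.

Finally, suppose that $\sigma(k-1)<2k$, so that $n^{1/2}b_n\to0$. The upper bound on $d(\Pi_n,\Pi_n^\circ)$ follows from \eqref{eq:lip} and \eqref{eq:shift}. For the lower bound, evaluate both measures on $(0,q_n]$. This gives $d(\Pi_n,\Pi_n^\circ)\ge cn^{1/2}|q_n-q_n^\circ|$ with probability tending to one, and $\zeta(\Lambda)>0$ almost surely.

\end{document}
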